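# The Cost of Pessimism in Credal Learning: Tight Time–Accuracy Bounds for Coherent Lower Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coherent lower probability on $k$ labels is a table of $2^k$ numbers, but its credal set can have $k!$ extreme points. The general algorithms known for pessimistic and trade-off risk minimization inspect all of them. We ask whether the cost of learning is governed by the table or by the extreme points, and how much is saved by accepting an error $\varepsilon$. Our answer has three parts: 1) for the Kullback-Leibler loss, the problem can be solved in time $2^{O(k)}\min\{k,\varepsilon^{-1/2}\}^k$, up to polynomial factors; 2) under the randomized Strong Exponential Time Hypothesis, the exponent $k$ cannot be lowered by a constant factor anywhere on this curve once $\varepsilon$ is a sufficiently small constant or less, even with one training example and one real parameter; 3) the same bounds hold for computing lower entropy and, with $(k\varepsilon)^{-1/2}$ in place of $\varepsilon^{-1/2}$, for the $l_2$ loss. For the Kullback-Leibler loss and input length $N$, the optimal running time is therefore $N^{(1/2+o(1))\log_2(1/\varepsilon)}$ for small fixed $\varepsilon$, and it levels off at $N^{(1+o(1))\log_2\log_2N}$.

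## 1 Introduction

In credal learning, each training instance is labelled with a convex set of distributions. Generalized risk minimization (GRM) evaluates a prediction against all these distributions and aggregates the resulting losses [6, 11]. The minimum gives optimistic risk minimization (ORM), and the maximum gives pessimistic risk minimization (PRM) [7]. Campagner [2] analysed GRM for jointly convex losses and proposed the average of the two objectives, called trade-off risk minimization (TRM).

In this setting ORM is a tractable convex problem, whereas PRM and TRM require maximizing a convex function over a credal set. For credal sets given by lower bounds on the probabilities of events, [2, Corollary 2.2] obtains an efficient algorithm under two hypotheses. The extreme points must be enumerable with polynomial delay, and the factorial of the number $k$ of labels must be polynomial in the sample size. The factorial enters because such a set has up to $k!$ extreme points [4, 20]. Yet the set is fully described by $2^k$ numbers. Does a learner that can afford to read the annotation still have to pay for its extreme points?

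Existing hardness results do not decide this. Entropy minimization over polytopes is NP-hard [10], but that is compatible with a $2^{O(k)}$ algorithm, which here would run in polynomial time. Norm maximization is W[1]-hard in the dimension [9], but that result concerns arbitrary facet normals, while a lower probability offers only indicator vectors. Recent positive results concern easier inner problems: upper entropy is a convex program [19], and the pessimistic cross-entropy loss is linear in the target [21]. To our knowledge, no superpolynomial lower bound in the size of the table was known, either for PRM or for lower entropy, a standard uncertainty measure for credal sets [1].

We determine the cost at every accuracy. Specifically: 1) we give elementary algorithms whose running time moves from $2^{O(k)}$ to $k^k$ as the accuracy increases, and which need no enumeration hypothesis; 2) we prove matching conditional lower bounds for PRM, TRM, and every aggregation operator that gives a fixed positive weight to the worst case; 3) we deduce the same tight bounds for lower entropy. The lower bound, Theorem 2.2, is the main result.

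Its proof stores a truth assignment of nearly $k\log_2 k$ bits in one extreme point, in such a way that bounds on events can check it robustly. Several ingredients are borrowed. Reading a word as the sum of tags over a growing set comes from the write-once memories of Rivest and Shamir [16]. The code is the lifted code of Guo, Kopparty and Sudan [5]. Local decoding has been used before to create gaps in reductions, for example in [12]. Enumerating multiplicities in order to pass to permutations appears in [3], which belongs to the line of work on $2^{\Omega(k\log k)}$ lower bounds begun in [13].

## 2 Methods

Let $Y$ be a set of $k$ labels and $\Delta(Y)$ its probability simplex. For a vector $p$ and an event $E\subseteq Y$, write $p(E)=\sum_{y\in E}p_y$. A function $\nu:2^Y\to[0,1]$ defines the credal set

$$C(\nu)=\{p\in\Delta(Y):p(E)\ge\nu(E)\text{ for all }E\subseteq Y\}.$$

It is a *coherent lower probability* if $C(\nu)\neq\emptyset$ and $\nu(E)=\min_{p\in C(\nu)}p(E)$ for every $E$. These credal sets are called lower coherent previsions in [2].

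An upper bound on an event is a lower bound on its complement. Hence every nonempty set defined by lower and upper bounds on events equals $C(\nu)$ for a coherent $\nu$, which can be computed by $2^k$ linear programs. Throughout, $\nu$ is given as a table of rational numbers, and $N\ge2^k$ denotes the length of the whole input.

We consider the two base functions singled out in [2]:

$$g_{KL}(p,q)=\sum_y p_y\ln\frac{p_y}{q_y},\qquad g_2(p,q)=\frac12\sum_y(p_y-q_y)^2.$$

For $g_{KL}$, the prediction $q$ is strictly positive. In both cases $g(p,q)$ is $\sum_y f(p_y)$ plus an affine function of $p$, where $f(u)=u\ln u$ or $f(u)=u^2/2$.

Our lower bounds assume the randomized *Strong Exponential Time Hypothesis* (SETH) [8]: for every $\gamma>0$ there is a $K$ such that no bounded-error randomized algorithm decides $K$-SAT on $n$ variables in time $O(2^{(1-\gamma)n})$.

### 2.1 Credal Learning from Lower Probabilities

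A training set $S$ consists of pairs $(x_i,C_i)$, where $C_i=C(\nu_i)$. A hypothesis $h\in\mathcal H$ maps instances to distributions and incurs the loss $l(x,p,h)=g(p,h(x))$. An aggregation operator $A$ assigns to each compact interval one of its points, monotonically. The imprecise empirical risk is

$$L_S^A(h)=\frac1{|S|}\sum_i A\big(\{l(x_i,p,h):p\in C_i\}\big).$$

An *$\varepsilon$-solution* is a hypothesis whose risk exceeds the minimum over $\mathcal H$ by at most $\varepsilon$.

**Definition 2.1.** *For $\lambda>0$, an aggregation operator $A$ is $\lambda$-cautious if $A([0,u'])-A([0,u])\ge\lambda(u'-u)$ whenever $0\le u\le u'$.*

The operator $(1-\lambda)\min+\lambda\max$ is $\lambda$-cautious. PRM is the case $\lambda=1$ and TRM the case $\lambda=1/2$. The next definition puts the two losses on a common scale.

**Definition 2.2.** *For an integer $r$ with $1\le r\le k$, the accuracy at resolution $r$ is*

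$$\varepsilon_g(k,r)=\begin{cases}1/r^2&\text{if }g=g_{KL},\\[2pt] 1/(kr^2)&\text{if }g=g_2.\end{cases}$$

We will show that resolution $r$ costs essentially $r^k$ time, and that accuracy beyond resolution $k$ costs only polynomial factors more.

### 2.2 Algorithmic Properties

We begin with the inner maximization. Algorithm 1 follows the familiar approach of linearizing a convex function on a grid; see [9] for a related scheme for norms. For a positive vector $u$, let

$$B(p,u)=\sum_y\big(f(p_y)-f(u_y)-f'(u_y)(p_y-u_y)\big)\ge0.$$

The function $g(p,q)-B(p,u)$ is affine in $p$, so maximizing it over $C(\nu)$ is a linear program.

**Algorithm 1** Approximate worst-case label

```
procedure WORST-LABEL(ν: lower probability, q: prediction, r: resolution)
    for every nonnegative integer vector a with a(Y) ≤ 3kr do
        u_y ← (a_y + 1)² / (9kr²) for all y     (Kullback-Leibler loss)
        u_y ← (a_y + 1) / (kr) for all y        (l2 loss)
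        p[a] ← a maximizer of g(p,q) − B(p,u) over C(ν)
    end for
    return the p[a] with the largest g(p[a],q)
end procedure
```

**Theorem 2.1.** *Let $g\in\{g_{KL},g_2\}$. Given $\nu$, $q$ and $r$, one can find $\hat p\in C(\nu)$ with*

$$g(\hat p,q)\ge\max_{p\in C(\nu)}g(p,q)-\varepsilon_g(k,r)$$

*in time $(11r)^k\,\mathrm{poly}(N)$. Moreover, all extreme points of $C(\nu)$ can be listed in time $k^k\,\mathrm{poly}(N)$.*

*Proof.* Write $\varepsilon=\varepsilon_g(k,r)$ and let $p^*$ be a maximizer. Algorithm 1 solves $\binom{3kr+k}{k}\le(e(3r+1))^k\le(11r)^k$ linear programs. We claim that one of its vectors $u$ has $B(p^*,u)\le\varepsilon/2$.

For $g_2$, take $a_y=\lfloor krp_y^*\rfloor$. Then $B(p^*,u)\le k/(2k^2r^2)=\varepsilon/2$.

For $g_{KL}$, take $a_y=\lfloor3r\sqrt{kp_y^*}\rfloor$. The Cauchy–Schwarz inequality gives $a(Y)\le3kr$. Since $u_y\ge p^*_y$ and $\ln t\le t-1$,

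$$B(p^*,u)\le\sum_y\frac{(u_y-p_y^*)^2}{u_y}\le4\sum_y\big(\sqrt{u_y}-\sqrt{p_y^*}\big)^2\le\frac4{9r^2}\le\frac\varepsilon2.$$

For this $u$, the solution $p$ of the linear program satisfies

$$g(p,q)\ge g(p,q)-B(p,u)\ge g(p^*,q)-\varepsilon/2.$$

The remaining $\varepsilon/2$ covers the rounding of logarithms.

Now let $v$ be an extreme point. There are events $E_1,\dots,E_{k-1}$ with $v(E_i)=\nu(E_i)$ whose indicators, together with that of $Y$, are linearly independent. Then $v$ is the unique minimizer of $\sum_ip(E_i)$ over $C(\nu)$. This objective has coefficients in $\{0,\dots,k-1\}$. Finding an optimal extreme point for each of the $k^k$ such objectives therefore lists them all. □

To pass to learning, we make the usual first-order assumptions. The class $\mathcal H$ is a compact convex subset of a Euclidean space, of diameter at most $D_0$. The loss $l(x_i,p,h)$ is jointly convex in $(p,h)$, with gradient of norm at most $G$ on $C_i\times\mathcal H$. Predictions, gradients and projections onto $\mathcal H$ take polynomial time.

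**Corollary 2.1.** *Let $A=(1-\lambda)\min+\lambda\max$ with $\lambda\in[0,1]$, and let $\varepsilon\in(0,1)$. Put $R=\min\{k,\varepsilon^{-1/2}\}$ for $g_{KL}$ and $R=\min\{k,(k\varepsilon)^{-1/2}\}$ for $g_2$. Under the assumptions above, an $\varepsilon$-solution can be found in time*

$$2^{O(k)}(1+R)^k\,\mathrm{poly}(N,D_0,G,1/\varepsilon).$$

*Proof.* We minimize the convex function

$$\frac1{|S|}\sum_i\Big((1-\lambda)\,l(x_i,p_i,h)+\lambda\max_{p\in C_i}l(x_i,p,h)\Big)$$

over $h\in\mathcal H$ and $p_i\in C_i$. Its minimum over the $p_i$ is $L_S^A(h)$.

At the current iterate, Theorem 2.1 supplies $\varepsilon/2$-maximizers $\hat p_i$ within the stated time. We use its first part if some resolution $r\le k$ suffices, and its second part otherwise. Replacing each maximum by $l(x_i,\hat p_i,\cdot)$ gives a convex minorant that is within $\varepsilon/2$ of the objective at that iterate. Its gradient is thus an $\varepsilon/2$-subgradient, and has norm at most $G$.

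The standard analysis of projected subgradient descent [17, Chapter 14] bounds the error of the average of $T$ iterates by $\varepsilon/2+G\sqrt{(D_0^2+2|S|)/T}$. Each projection onto $C_i$ is a convex quadratic program, which takes polynomial time. □

In particular, when $k!$ is polynomial in $|S|$, both PRM and TRM take polynomial time without any assumption on enumeration.

A factorial number of extreme points does not by itself imply hardness. If $\nu$ is 2-monotone, its extreme points are the vectors of increments of $\nu$ along maximal chains of events [18]. Maximizing $g(\cdot,q)$ is then a longest-path problem in the lattice of events, which takes $O(k2^k)$ operations even when all $k!$ points are distinct. The next two sections show that coherence alone permits no such shortcut.

### 2.3 Coding-Theoretic Properties

We first need a code of rate close to one in which each message bit can be checked from few, well-spread positions. The following is the construction of [5], concatenated with a binary code. We include a proof because we need the additional property (a) and all sufficiently large message lengths.

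**Lemma 2.1.** *For every $\eta\in(0,1)$ there are rational constants $\delta\in(0,1)$ and $\kappa\ge1$ with the following property. For all large $n$, one can construct in polynomial time an $\mathbb F_2$-linear map $\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^{n'}$, with $n'\le(1+\eta)n$, and a partition of its positions into at most $n^\eta$ groups. There are an integer $L\ge1$ and, for each $i\le n$, a random set $V_i$ of $L$ positions, called a view of $i$, such that:*

*(a) every view contains at most one position from each group, so that $L\le n^\eta$;*

*(b) every position belongs to $V_i$ with probability at most $\kappa L/n$;*

*(c) if $a_i\ne a_i'$, then $\mathrm{Enc}(a)$ and $\mathrm{Enc}(a')$ differ in at least $\delta L$ positions of every view of $i$.*

*Proof.* Fix $\zeta\in(0,1)$ with $(1+\zeta)\big(\frac1{1-\zeta}+\zeta\big)\le1+\eta$. Fix integers $d>1/\eta$, then $b$ with $2^b\ge2d$, then $c$ with $(1-2^{-bd})^c\le\zeta$. Let $e$ be the largest integer with $e2^{ed}\le\zeta n$, and put $Q=2^e$. Thus

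$$\zeta n/2^{d+1}\le eQ^d\le\zeta n. \tag{1}$$

*The outer code.* Divide the top $bc$ digits of an $e$-digit binary number into $c$ windows of length $b$. Call a monomial $X_1^{\alpha_1}\cdots X_d^{\alpha_d}$, with $0\le\alpha_i<Q$, *good* if all the $\alpha_i$ vanish on a common window. At least $(1-\zeta)Q^d$ monomials are good. Let $\Lambda$ be the space of functions $\mathbb F_Q^d\to\mathbb F_Q$ that they span. Its dimension is the number of good monomials.

Put $\delta_1=2^{-bc}$. We claim that on any line $u+Tv$, a good monomial agrees with a polynomial in $T$ of degree less than $(1-\delta_1)Q$. Suppose its zero window consists of the digits $o,\dots,o+b-1$. In characteristic two, every exponent of $T$ in the expansion has the form $j_1+\dots+j_d$, where the nonzero digits of $j_i$ are among those of $\alpha_i$. Its residue modulo $2^{o+b}$ is therefore at most $d(2^o-1)$.

Reduction modulo $T^Q-T$ subtracts $Q-1$ from the exponent fewer than $d$ times, and each subtraction raises the residue by one. The reduced exponent is below $Q$ and has residue below $d2^o\le2^{o+b-1}$. It is consequently below $Q-2^o\le(1-\delta_1)Q$, as claimed.

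*The encoding.* Gaussian elimination finds $\dim\Lambda$ points at which the values of a function in $\Lambda$ can be prescribed freely. One function thus stores at least $(1-\zeta)eQ^d$ message bits, each as a binary coordinate of one of its values. We use $\lceil n/((1-\zeta)eQ^d)\rceil=O(1)$ functions and set unused message bits to zero.

Encode every value of every function by a binary linear code of length $e'=\lfloor(1+\zeta)e\rfloor$ and minimum distance at least $\delta_2e'$, where $\delta_2>0$ depends only on $\zeta$. The greedy Gilbert–Varshamov construction [14] finds such a code in time $2^{O(e)}$. By (1) and the choice of $\zeta$, the total length is at most $(1+\eta)n$.

A position is specified by a function, a point of $\mathbb F_Q^d$ and an inner index. Two positions are in the same group if they share the function, the first coordinate of the point and the inner index. There are $O(Qe')=O(n^{1/d}\log n)\le n^\eta$ groups.

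*The views.* Suppose bit $i$ is stored at the point $u$ of some function. Choose $v\in\mathbb F_Q^d$ uniformly subject to $v_1=1$. Let $V_i$ consist of all positions of that function at the points $u+Tv$ with $T\ne0$. Then $L=(Q-1)e'$, and (a) holds.

A position is included with probability at most $Q^{1-d}$. By (1), this gives (b) with any $\kappa\ge2^{d+2}/\zeta$.

If $a_i\ne a'_i$, the two functions differ on the line by a nonzero polynomial of degree at most $(1-\delta_1)Q-1$. They therefore differ at $\delta_1Q$ or more points with $T\ne0$. This gives (c) with any $\delta\le\delta_1\delta_2$. □

We now store codewords in a polytope. Let $\varphi$ be a $K$-CNF formula on $n$ variables, with no empty or repeated clauses. Take the code of Lemma 2.1, and integers $m$ and $\rho=2^w\ge4$ satisfying

$$m(\rho-1)w\ge n'+n^\eta\rho w,\qquad m\rho w\le2n,\qquad m\ge16\kappa Kn^\eta/\delta. \tag{2}$$

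**Blocks and words.** Let $Y_*$ be the disjoint union of $m$ *blocks* $Y_1,\dots,Y_m$, each with $\rho$ labels. Block $b$ holds $\rho-1$ *words* of $w$ bits, indexed by $(b,j)$ with $1\le j<\rho$. Distribute the positions of the code among the words so that each block receives positions from at most one group. The first inequality in (2) makes this possible. Unused bits are set to zero. Every assignment $a$ now determines the contents $W_{b,j}(a)\in\mathbb F_2^w$ of all words.

**Reading words.** Fix an order on each block and on $\mathbb F_2^w$. A *tagging* is a map $\chi:Y_*\to\mathbb F_2^w$ that is nondecreasing on each block. Choosing one amounts to choosing a multiset of tags for each block, so there are $\binom{2\rho-1}{\rho}^m\le4^{m\rho}$ taggings.

Given a tagging, an event $E\subseteq Y_*$ *reads* the word $(b,j)$ if $|E\cap Y_b|=j$. Its *reading* of that word is $\sum_{y\in E\cap Y_b}\chi(y)\in\mathbb F_2^w$. Let $\mathrm{err}(E,a)$ count the words read by $E$ whose reading differs from $W_{b,j}(a)$, and define

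$$D(E)=\max_{\Gamma\text{ clause of }\varphi}\ \ \min_{a\text{ satisfying }\Gamma}\mathrm{err}(E,a).$$

An event reads at most one word per block, so $0\le D(E)\le m$.

All values of $D$ can be computed in time $2^{O(m\rho)}\mathrm{poly}(n)$. Indeed, $E$ reads at most $mw\le m\rho$ bits. For each possible content of these bits and each literal, a linear system decides whether that content arises from an assignment making the literal true.

**The polytope.** Put $\tau(j)=j(j+1)/2$. Let $Z$ be the set of $z\in\mathbb R^{Y_*}$ such that, for every block,

$$z(Y_b)=\tau(\rho)\qquad\text{and}\qquad z(F)\ge\tau(|F|)\quad\text{for all }F\subseteq Y_b.$$

This is a product of permutohedra: its extreme points are the vectors that map each block bijectively onto $\{1,\dots,\rho\}$ [15]. Its centre $z^\circ$ has all coordinates equal to $(\rho+1)/2$. The *slack* of an event $E$ at $z\in Z$ is

$$\sigma_z(E)=z(E)-\sum_b\tau(|E\cap Y_b|).$$

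It is a sum of nonnegative contributions from the blocks.

Sort each block by increasing $z$, breaking ties arbitrarily, and let $P_{b,j}$ be the first $j$ labels of block $b$. The *total slack* of $z$ is

$$\Sigma(z)=\sum_{b=1}^m\sum_{j=1}^{\rho-1}\sigma_z(P_{b,j}).$$

It vanishes at the extreme points of $Z$. The next lemma shows that the constraints $\sigma_z(E)\ge D(E)$ test satisfiability, with a margin.

**Lemma 2.2.** *Let $c_0=\delta^2/(256\kappa K)$.*

*(i) For every tagging and every $E$, we have $\sigma_{z^\circ}(E)\ge D(E)$.*

*(ii) If $\varphi$ is satisfiable, there are a tagging and an extreme point $z$ of $Z$ such that $\sigma_z(E)\ge D(E)$ for every $E$.*

*(iii) If $\varphi$ is unsatisfiable, then for every tagging and every $z\in Z$ with $\Sigma(z)\le c_0m\rho$, some event $E$ has $D(E)-\sigma_z(E)\ge c_0m$.*

*Proof.* (i) A block in which $E$ reads word $j$ contributes $j(\rho-j)/2\ge1$ to the slack at $z^\circ$. The slack is thus at least the number of words read.

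(ii) Let $a$ satisfy $\varphi$, and set $W_{b,0}(a)=W_{b,\rho}(a)=0$. Choose the tagging whose multiset on block $b$ is

$$\{W_{b,j}(a)-W_{b,j-1}(a):1\le j\le\rho\}.$$

Rank the labels of each block so that the label of rank $j$ carries the $j$-th of these tags, and let $z$ be the vector of ranks. The sum of the tags in $P_{b,j}$ telescopes to $W_{b,j}(a)$. Any other $j$-element subset of the block has slack at least one. Hence $\mathrm{err}(E,a)\le\sigma_z(E)$ for all $E$. Since $a$ satisfies every clause, $D(E)\le\mathrm{err}(E,a)$.

(iii) The readings of the events $P_{b,j}$ define a string $\omega\in\{0,1\}^{n'}$, which need not be a codeword. Give each position in word $(b,j)$ the weight $\sigma_z(P_{b,j})$, and write $\mathrm{wt}(V)$ for the weight of a set of positions. The total weight is at most $w\Sigma(z)\le2c_0n$, by (2).

We first decode $\omega$. For a view $V$ of $i$ and a bit $\beta$, let $d_{i,\beta}(V)$ be the least Hamming distance on $V$ between $\omega$ and a codeword $\mathrm{Enc}(a)$ with $a_i=\beta$. Property (c) gives $d_{i,0}(V)+d_{i,1}(V)\ge\delta L$. We can therefore choose a bit $a_i^*$ such that $d_i:=d_{i,1-a^*_i}$ satisfies

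$$\mathbb E\,d_i(V_i)\ge\delta L/2.$$

The assignment $a^*$ falsifies some clause $\Gamma$.

Let $J=\lfloor\delta m/(16\kappa KL)\rfloor$. By (2), $J\ge1$, and so

$$\frac{\delta m}{32\kappa K}\le JL\le\frac{\delta m}{16\kappa K}.$$

We select $J$ views for each variable of $\Gamma$, one view at a time. When a view of $i$ is to be selected, let $U$ be the set of all positions in blocks met by the earlier views. Then $|U|\le KJL\rho w\le\delta n/(8\kappa)$. Property (b) gives

$$\mathbb E\,|V_i\cap U|\le\frac{\delta L}8,\qquad \frac{8K}\delta\,\mathbb E\,\mathrm{wt}(V_i)\le\frac{16K\kappa c_0L}\delta\le\frac{\delta L}8.$$

Some view $V$ of $i$ consequently has

$$d_i(V)-|V\cap U|-\frac{8K}\delta\,\mathrm{wt}(V)\ge\frac{\delta L}4.$$

As $d_i(V)\le L$, this view satisfies both

$$d_i(V)-|V\cap U|\ge\frac{\delta L}4\qquad\text{and}\qquad\mathrm{wt}(V)\le\frac{\delta L}{8K}. \tag{3}$$

Select it, and *keep* the positions in $V\setminus U$.

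All kept positions lie in different blocks. Within a view this follows from (a), and between views it follows from the definition of $U$. Let $E$ be the union of the sets $P_{b,j}$ over the words $(b,j)$ that contain a kept position. Then $E$ reads exactly these words, and its readings agree with $\omega$. Its slack is the weight of the kept positions, so (3) gives $\sigma_z(E)\le\delta JL/8$.

An assignment $a$ satisfying $\Gamma$ has $a_i\ne a_i^*$ for some variable $i$ of $\Gamma$. By (3), $\mathrm{Enc}(a)$ differs from $\omega$ in at least $\delta L/4$ kept positions of each of the $J$ views selected for $i$. These positions lie in distinct words, so $D(E)\ge\delta JL/4$. Therefore

$$D(E)-\sigma_z(E)\ge\delta JL/8\ge c_0m. \qquad\square$$

One falsified clause already produces a violation proportional to the number of blocks. This is why the approximation lower bound below follows from SETH itself, with no gap assumption.

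### 2.4 Complexity-Theoretic Properties

A learner returns a hypothesis and need not report its risk. We must therefore make the *location* of an approximate minimizer reveal whether $\varphi$ is satisfiable. Two extra labels achieve this.

Suppose that $k/2\le m\rho\le k-2$. Let $Y$ consist of $Y_*$, two labels $y_+$ and $y_-$, and a set $Y_0$ of $k-2-m\rho$ spare labels. Put $\theta=1/(2m\tau(\rho)+2|Y_0|)$. Then

$$\frac1{2k}\le\theta\rho\le1,\qquad\frac1{4\rho^2}\le\theta m\le\frac1{\rho^2}. \tag{4}$$

Let $p(z,s)$ be the distribution with mass $\theta z_y$ at $y\in Y_*$, mass $\theta$ at each spare label, and masses $1/4\pm s$ at $y_\pm$. For a tagging $\chi$, define

$$C_\chi=\Big\{p(z,s):\ z\in Z,\ \ |s|\le\tfrac18,\ \ s+\tfrac18\ge\theta\big(D(E)-\sigma_z(E)\big)\text{ for all }E\subseteq Y_*\Big\}.$$

The last condition can be written as

$$p(E\cup\{y_+\})\ge\tfrac18+\theta D(E)+\theta\sum_b\tau(|E\cap Y_b|).$$

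All other conditions are also bounds on events. The hypotheses are the constant predictors

$$h_t=p(z^\circ,t),\qquad|t|\le1/16.$$

They belong to $C_\chi$ by Lemma 2.2(i). Thus $C_\chi$ is nonempty and is the credal set of a coherent lower probability. Its table can be computed in time $2^{O(k)}\mathrm{poly}(n)$, and by Cramer's rule its entries have $O(k\log k)$ bits.

Let $M(t)=\max_{p\in C_\chi}g(p,h_t)$. Put $\mu=\theta/\rho$ for $g_{KL}$ and $\mu=\theta^2$ for $g_2$, and let $\xi=c_0\mu m\rho$. By (4),

$$\tfrac{c_0}8\,\varepsilon_g(k,\rho)\le\xi\le c_0\theta m<\tfrac1{16}. \tag{5}$$

**Lemma 2.3.** *Call $t\in[-1/16,1/16]$ nearly optimal if $M(t)-\min M<\xi/1024$. If $\varphi$ is satisfiable, there is a tagging for which every nearly optimal $t$ is less than $\xi/128$. If $\varphi$ is unsatisfiable, then for every tagging, every nearly optimal $t$ is greater than $\xi/128$.*

*Proof.* The loss splits as

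$$g(p(z,s),h_t)=\Phi(z)+\psi(s,t),$$

where $\Phi$ is the contribution of $Y_*$ and $\psi$ is that of $y_\pm$. We examine the two terms in turn.

We have $\Phi(z)=\sum_yf_0(z_y)$, where $f_0(u)$ is $\theta u\ln\frac{2u}{\rho+1}$ or $\frac{\theta^2}2(u-\frac{\rho+1}2)^2$. In both cases $f_0''\ge\mu$ on $[1,\rho]$. All extreme points of $Z$ give $\Phi$ the same value $\Phi^*$. The function $\Phi(z)-\frac\mu2\|z\|^2$ is convex on $Z$ and constant on its extreme points, so it is maximal there.

Consider a block with sorted coordinates $z_{(1)}\le\dots\le z_{(\rho)}$. Write $\sigma_j=\sigma_z(P_{b,j})$, with $\sigma_0=\sigma_\rho=0$. Since $z_{(j)}-j=\sigma_j-\sigma_{j-1}$, summation by parts gives

$$\sum_{j=1}^\rho\big(j^2-z_{(j)}^2\big)=\sum_{j=1}^{\rho-1}\sigma_j\big(1+z_{(j+1)}-z_{(j)}\big)\ge\sum_{j=1}^{\rho-1}\sigma_j.$$

Together, these facts yield

$$\Phi(z)\le\Phi^*-\tfrac\mu2\Sigma(z). \tag{6}$$

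The function $\psi$ is convex in $s$, and satisfies $\psi(t,t)=0$ and $\psi(-s,-t)=\psi(s,t)$. Put $F(t)=\psi(1/8,t)$. Its derivative is $2(t-1/8)$ for $g_2$ and $(t-1/8)/(1/8-2t^2)$ for $g_{KL}$. Its value at zero is $1/64$ for $g_2$ and $\frac38\ln\frac32-\frac18\ln2>0.06$ for $g_{KL}$. In both cases, for $|t|\le1/16$,

$$-2\le F'(t)\le-\tfrac18,\qquad F(0)\ge\tfrac1{64},\qquad\max_{|s|\le1/8}\psi(s,t)=F(-|t|). \tag{7}$$

Since $\theta D(E)\le\theta m\le1/4$, every $p(z,1/8)$ with $z\in Z$ belongs to $C_\chi$. Hence $M(t)\ge\Phi^*+F(t)$ for every tagging.

*Satisfiable case.* Take the tagging and extreme point $z$ from Lemma 2.2(ii). Both $p(z,1/8)$ and $p(z,-1/8)$ belong to $C_\chi$, so $M(t)=\Phi^*+F(-|t|)$. By (7), $M(t)-\min M\ge|t|/8$. A nearly optimal $t$ thus has $|t|<\xi/128$.

*Unsatisfiable case.* By Lemma 2.2(iii), (5) and (6), every $p(z,s)\in C_\chi$ satisfies

$$\Phi(z)\le\Phi^*-\xi/2\qquad\text{or}\qquad s\ge-\tfrac18+\xi. \tag{8}$$

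Let $t_0=\xi/64$. By (7), $F(-t_0)\le F(t_0)+\xi/16$. Under the first alternative in (8), the loss at $h_{t_0}$ is therefore at most

$$\Phi^*-\xi/2+F(-t_0)\le\Phi^*+F(t_0).$$

For the second alternative, convexity between $s=-1/8$ and $s=t_0$ gives

$$\psi(-\tfrac18+\xi,t_0)\le\Big(1-\frac{\xi}{1/8+t_0}\Big)F(-t_0)\le F(-t_0)-\frac\xi{16}\le F(t_0).$$

By convexity again, $\psi(s,t_0)\le F(t_0)$ throughout $[-1/8+\xi,1/8]$.

Thus $M(t_0)=\Phi^*+F(t_0)$. For $t\le t_0/2=\xi/128$, it follows that

$$M(t)-\min M\ge F(t)-F(t_0)\ge t_0/16=\xi/1024,$$

so $t$ is not nearly optimal. □

We can now state the main result. A *schedule above $r_0$* is an integer function $r(k)$, computable in time polynomial in $k$, such that $r_0\le r(k)\le k$ and $r(k+1)\le2r(k)$ for all large $k$. Examples are constants $r\ge r_0$, the functions $\lceil k^\alpha\rceil$ for rational $0<\alpha<1$, and $k$ itself.

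**Theorem 2.2.** *Assume SETH. For all $\gamma\in(0,1)$, $\lambda>0$ and $c\ge1$ there is an $r_0$ with the following property. Let $g\in\{g_{KL},g_2\}$, let $A$ be $\lambda$-cautious, and let $r(k)$ be a schedule above $r_0$. Then no randomized algorithm finds, with probability at least $2/3$, an $\varepsilon_g(k,r(k))$-solution of GRM on coherent lower probabilities in time*

$$O\big(r(k)^{(1-\gamma)k}N^c\big).$$

*This holds even when $|S|=1$, the class $\mathcal H$ is a segment of constant predictors, all probabilities in the label and the predictions are at least $1/(2k^2)$, and $N\le2^kk^{O(1)}$.*

*Proof.* We may take $\gamma$ rational. By SETH, choose $K$ so that $K$-SAT has no algorithm with running time $O(2^{(1-\gamma/4)n})$. Put $\eta=\gamma/16$, which fixes $\delta$, $\kappa$ and $c_0$. We take $r_0$ sufficiently large in terms of these constants, $\lambda$ and $c$. Suppose the learner exists, and let $\varphi$ be a $K$-CNF formula with $n$ large.

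*Parameters.* Define $w(k)=\lfloor(1-2\eta)\log_2r(k)\rfloor$. Among the $k$ large enough for the conditions on the schedule to hold, choose the least with $kw(k)\ge(1+3\eta)n$. Write $r=r(k)$ and $w=w(k)$. By minimality and $w(k)\le w(k-1)+1$, for large $r_0$ and $n$ we have

$$(1+3\eta)n\le kw\le(1+4\eta)n,\qquad k\log_2r\le\frac{k(w+1)}{1-2\eta}\le(1+8\eta)n. \tag{9}$$

In particular, $n/\log_2(2n)\le k\le2n$.

Set $\rho=2^w$ and $m=\lfloor(k-2)/\rho\rfloor$. Since $\rho\le r^{1-2\eta}\le k^{1-2\eta}$, we have $k/2\le m\rho\le k-2$ and $n^\eta\rho w=o(n)$. Also,

$$m(\rho-1)w\ge(1-1/\rho)(k-2-\rho)w\ge(1+2\eta)n-o(n).$$

This proves the first inequality in (2). The second follows from (9). The third holds because $m\ge k^{2\eta}/2$, which grows faster than $n^\eta$.

*Reduction.* For each tagging $\chi$, run the learner on one example with label $C_\chi$ and the class $\{h_t:|t|\le1/16\}$. These instances have the properties listed in the theorem. Because $h_t\in C_\chi$, the set of losses of $h_t$ is $[0,M(t)]$, and its risk is $A([0,M(t)])$. Since $A$ is $\lambda$-cautious, a successful run returns a $t$ with

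$$M(t)-\min M\le\frac{\varepsilon_g(k,r)}\lambda=\frac{(\rho/r)^2\,\varepsilon_g(k,\rho)}\lambda\le\frac{8r^{-4\eta}}{\lambda c_0}\,\xi<\frac\xi{1024}.$$

Here we used (5) and the choice of $r_0$.

Repeat the run $O(k)$ times for each tagging. Declare $\varphi$ satisfiable if, for some tagging, a majority of the runs return $t<\xi/128$. By Lemma 2.3 and a union bound over at most $4^k$ taggings, this is correct with probability at least $2/3$.

*Running time.* For large $n$, every fixed polynomial in $n$ is at most $2^k$. The total time is thus at most $2^{c'k}r^{(1-\gamma)k}$, where $c'$ depends only on $c$. By (9),

$$r^{(1-\gamma)k}\le2^{(1-\gamma)(1+\gamma/2)n}\le2^{(1-\gamma/2)n}.$$

Moreover, $c'k\le2c'n/w\le\gamma n/4$ when $r_0$ is large. We have decided $K$-SAT in time $O(2^{(1-\gamma/4)n})$, a contradiction. □

The hard instances satisfy the assumptions of Corollary 2.1, with $D_0$, $G$ and $1/\varepsilon$ polynomial in $k$. The upper and lower bounds therefore concern the same problem. The two ends of the trade-off read as follows.

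**Corollary 2.2.** *Assume SETH, and consider PRM or TRM under the assumptions of Corollary 2.1, with $D_0$ and $G$ polynomial in $N$.*

*(i) For the Kullback-Leibler loss and fixed $\varepsilon$, the problem is solvable in polynomial time. The infimum of the achievable exponents of $N$ is $(\frac12+o(1))\log_2(1/\varepsilon)$ as $\varepsilon\to0$.*

*(ii) At accuracy $k^{-2}$ for $g_{KL}$, or $k^{-3}$ for $g_2$, the problem is solvable in time $k!\,\mathrm{poly}(N)$, but not in time $(k!)^{1-\gamma}\mathrm{poly}(N)$ for any $\gamma>0$. In terms of input length, it is solvable in time $N^{\log_2\log_2N+O(1)}$, but not in time $N^{(1-\gamma)\log_2\log_2N}$.*

*Proof.* The upper bounds follow from Corollary 2.1, using $2^k\le N$ and $k^k\le e^kk!$. For the lower bounds, apply Theorem 2.2 with $r(k)=\lfloor\varepsilon^{-1/2}\rfloor$ and with $r(k)=k$, noting that its instances have $N=2^{(1+o(1))k}$. □

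The problem in (ii) is thus of intermediate complexity. It has no polynomial algorithm under SETH, and it is not NP-hard unless all of NP can be decided in time $n^{O(\log\log n)}$.

Part (ii) also settles the role of the two hypotheses in [2, Corollary 2.2]. The enumeration hypothesis can be dropped, by Corollary 2.1. Once it is dropped, the requirement that $k!$ be polynomial in $|S|$ cannot be relaxed. Repeating the single hard example $(k!)^{o(1)}$ times leaves the risk unchanged, so a polynomial-time learner for samples of that size would contradict (ii).

Finally, the construction applies to the *lower entropy* $\min_{p\in C(\nu)}H(p)$, where $H$ is the Shannon entropy.

**Corollary 2.3.** *The lower entropy of a coherent lower probability can be computed to additive error $r^{-2}$ in time $2^{O(k)}r^k\,\mathrm{poly}(N)$ for $r\le k$, and to any additive error $\varepsilon$ in time $k^k\,\mathrm{poly}(N,\log(1/\varepsilon))$. Under SETH, for all $\gamma\in(0,1)$ and $c\ge1$ there is an $r_0$ such that, for every schedule above $r_0$, error $r(k)^{-2}$ cannot be achieved in time $O(r(k)^{(1-\gamma)k}N^c)$.*

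*Proof.* For uniform $q$ we have $g_{KL}(p,q)=\ln k-H(p)$, so the upper bounds follow from Theorem 2.1.

For the lower bound, restrict $C_\chi$ to $s=-1/8$. This adds one bound on an event, and the set remains nonempty by Lemma 2.2(i). The predictor $h_0$ is constant on each block, and the mass of each block is fixed. Hence $H(p(z,-1/8))=H_0-\Phi(z)$ for an explicit constant $H_0$ that does not depend on $\chi$.

If $\varphi$ is satisfiable, some tagging has lower entropy $H_0-\Phi^*$. Otherwise, (8) shows that every tagging has lower entropy at least $H_0-\Phi^*+\xi/2$. With the parameters in the proof of Theorem 2.2, the error $r^{-2}$ is below $\xi/8$. The two cases can therefore be distinguished, and the same running-time calculation applies. □

## 3 Conclusion

We asked whether pessimistic learning from a coherent lower probability costs as little as its $2^k$ table entries or as much as its $k!$ extreme points. Under SETH, the answer is set by the accuracy. Resolution $r$ costs $r^{(1+o(1))k}$ as $r$ grows, up to the factorial cost at $r=k$. This holds for PRM, TRM and lower entropy. ORM remains polynomial on the same inputs, and so do PRM and TRM when the annotations are 2-monotone.

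Three questions remain open: 1) our bounds leave factors $2^{O(k)}$ undetermined, and these dominate at coarse accuracy; 2) the hard annotations constrain exponentially many events, so it would be useful to know whether factorial time is still necessary when only polynomially many events are assessed; 3) it is not known which conditions between coherence and 2-monotonicity suffice for a $2^{O(k)}$ algorithm.
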